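# Choosing Timeouts without Knowing the Delay: An Area Law for Deterministic Byzantine Consensus

Claude

*Autonomous unpublished manuscript*

## Abstract

Tenderstake, the state machine replication protocol of McMenamin, Daza and Pontecorvi, pays a fixed reward per block and leaves the timeouts to its players, asking only that they increase without bound. These players want fast decisions, but know neither the delay bound $\Delta$ nor which proposers are Byzantine. We ask which timeouts serve them best, and whether another protocol would serve them better.

We answer this for deterministic protocols that decide one value, where players count rounds exactly, and the adversary and each single player hold less than a third of the stake. Every such protocol is matched within a factor of 5 by one that follows a fixed timetable of proposers and timeouts, simultaneously for all Byzantine sets, delay bounds and stabilisation rounds. When delays are bounded from the start, a counting condition characterises the achievable latency guarantees up to a constant factor. If, moreover, the $n$ players have equal stakes and start together, the best worst-case ratio of latency to $(f+1)\Delta$ is $\ln n+O(1)$, where $f$ is the actual number of Byzantine players. For Tenderstake with any common increasing timeout function, this ratio is $\Omega(n/\log n)$.

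## 1 Introduction

In Tenderstake [19], each decided block earns every player a fixed reward, so all players gain from deciding quickly. The protocol treats the timeout function as part of a player's strategy. Its authors require this function to be increasing and unbounded, argue that rational players will choose such a function, and deliberately leave its optimisation aside.

That optimisation involves a conflict. When a proposal fails to arrive, either the network is slow or the proposer is Byzantine. The first explanation calls for a longer timeout. The second calls for trying many proposers with short timeouts. With equal stakes and $f$ Byzantine players, knowing either $f$ or the delay bound $\Delta$ is enough to decide in $O((f+1)\Delta)$ rounds. Tenderstake's players know neither.

One might hope to escape the conflict by measuring delays, keeping reputations, running several timeouts in parallel, or removing proposers altogether. We show that, for a deterministic protocol deciding one value, none of these improves on a fixed timetable by more than a constant factor. We then find the best timetables. Their timeouts rise and fall.

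### 1.1 Our Contribution

Throughout, protocols are deterministic, decide one value and may use ideal signatures. Players count rounds exactly. The adversary and each single player hold less than a third of the stake.

Write $T_\Pi(F,\Delta,G)$ for the worst-case decision round of a protocol $\Pi$ with Byzantine set $F$, delay bound $\Delta$ and stabilisation round $G$. A *timetable* $\sigma$ is a fixed sequence of proposers and timeouts, and $\Pi_\sigma$ is a Tendermint-style protocol that follows it.

**Theorem 7.4.** *For every consensus protocol $\Pi$ there is a timetable $\sigma$ such that $\Pi_\sigma$ is a consensus protocol and $T_{\Pi_\sigma}(F,\Delta,G)\le 5\,T_\Pi(F,\Delta,G)$ in every environment $(F,\Delta,G)$.*

The remaining results concern latency when $G=0$. Let $\nu$ be the least number of players who together hold at least a third of the stake. For $k\le\nu$, let $T_\Pi(k,\Delta)$ be the worst latency against adversaries that hold less stake than the $k$ richest players together. With equal stakes, this means at most $k-1$ Byzantine players.

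**Theorem 7.5 (Area law).** *For every consensus protocol $\Pi$ and every $x\ge0$, at most $x$ pairs $(k,\Delta)$ satisfy $T_\Pi(k,\Delta)\le x$. Conversely, if a positive function $g(k,\Delta)$ is nondecreasing in both arguments and has this counting property, then some consensus protocol has $T_\Pi\le 17g$.*

In particular, no protocol has latency $O((f+1)\Delta)$ with a constant independent of $n$. Replacing proposers by committees lets us determine the loss up to an additive constant.

**Theorem 7.9.** *For $n$ players with equal stakes and a common start,*
$$\inf_\Pi\ \sup_{k,\Delta}\ \frac{T_\Pi(k,\Delta)}{k\Delta}=\ln n+O(1).$$

Increasing timeouts do much worse. Under one explicit prior on $(k,\Delta)$, Tenderstake with any common nondecreasing timeout function is slower than necessary by a factor of $\Omega(\nu/\log\nu)$ in expectation (Corollary 7.7). We also locate the source of the logarithm. It disappears if faulty players can lose messages but cannot send them late (Theorem 7.10).

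These results concern the timeouts that players would jointly prefer. We do not claim that our protocols are incentive compatible against unilateral deviations, and we do not optimise communication.

### 1.2 Organisation of the paper

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 defines timetables. Section 5 extracts a timetable from an arbitrary protocol and determines what timetables can achieve. Section 6 presents the Tendertable protocol. Section 7 analyses it and proves the main theorems, and Section 8 concludes.

## 2 Related Work

Dwork, Lynch and Stockmeyer [15] introduced consensus with an unknown delay bound and solved it with growing timeouts. PBFT [8] doubles its timeouts, and Tendermint [5] increases them linearly. Borran, Hutle and Schiper [4] analyse the running times of particular algorithms under partial synchrony. Constantinescu et al. [12] transfer protocols from known to unknown $\Delta$, but their transfer excludes running-time guarantees.

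| Work | Needs to know $\Delta$ | Latency |
|---|---|---|
| Dolev, Reischuk and Strong [13] | lower bound | $\Omega((f+1)\Delta)$ |
| Constantinescu et al. [11] | yes | $O((f+1)\Delta)$ |
| Attiya and Welch [3] | no | $O(t\Delta)$ |
| Corollary 7.6 | no | $O(\Delta\min\{t,\ (f+1)\log n,\ (f+1)\log^2(f+2)\})$ |
| Theorem 7.9 | no | $(\ln n+O(1))(f+1)\Delta$, with a matching lower bound on the factor |

*Table 1: Deterministic Byzantine consensus with equal stakes, $f$ actual faults and $t=\lceil n/3\rceil-1$ tolerated faults.*

Table 1 lists the closest bounds we know. Attiya and Welch [3] adapt to the actual delay but pay for the maximum number of faults. Early-stopping protocols such as [11] adapt to the actual faults but pay for a known delay bound. We know of no earlier result that determines the cost of adapting to both. Alur, Attiya and Taubenfeld [2] showed that an unknown timing bound has an inherent cost in a different setting, wait-free shared memory.

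The practical drawback of growing timeouts is well recognised [16], and some systems let timeouts decrease [22]. Incentives for deliberate lateness are studied in [1]. Randomisation avoids our lower bounds, since a common coin gives a constant expected number of message delays [7].

We use several known ideas.

- The undecided execution in Lemma 5.1 comes from the bivalence argument [17], in the form of Santoro and Widmayer [21] and Moses and Rajsbaum [20]. Our addition is to read that one execution as a timetable, which bounds latency in all environments at once. This is a quantitative relative of the extraction of an eventual leader by Chandra, Hadzilacos and Toueg [9].
- One of our timetables is a truncation of the restart sequence of Luby, Sinclair and Zuckerman [18], whose logarithmic overhead has a similar origin.
- The voting rules of Tendertable are those of PBFT and Tendermint.
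- Our committees use Dolev–Strong signature chains [14]. Buterin [6] describes how outside observers can follow such chains if each step lasts two message delays. We use three correct members to keep each step to one delay.
- Theorem 7.10 uses adaptive timeouts in the manner of Chandra and Toueg [10].

## 3 Preliminaries

We consider one height of a blockchain, in the partially synchronous setting of [19]. Players $P_1,\dots,P_n$ have public shares $\frac13>s_1\ge\dots\ge s_n>0$ summing to 1. We write $s(X)$ for the total share of a set $X$. A *quorum* is a set with share greater than $\frac23$.

Time consists of rounds $0,1,2,\dots$, and all players start in round 0 unless stated otherwise. In each round a player receives messages, computes, and sends messages. A receiver learns the sender and content of a message, but cannot verify when it was sent. Any gossiping is treated as part of the protocol.

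**Definition 3.1.** An *environment* is a triple $(F,\Delta,G)$, where $F$ is a set of players with $s(F)<\frac13$, and $\Delta\ge1$ and $G\ge0$ are integers. Players in $F$ are Byzantine and behave arbitrarily. The others are *correct* and follow the protocol. A message sent by a correct player in round $r$ arrives in a round between $r+1$ and $\max(r,G)+\Delta$.

Players are not told the environment. Every execution in $(F,\Delta,G)$ is also an execution in $(F,G+\Delta,0)$.

**Definition 3.2.** Each player has an input from an ordered set containing 0 and 1. A *consensus protocol* is a deterministic protocol with the following properties in every environment.

- *Agreement:* correct players never decide different values.
- *Termination:* every correct player decides.
- *Validity:* if all correct players have input $v$, they decide $v$.

Its *latency* $T_\Pi(F,\Delta,G)$ is the supremum, over inputs and executions, of the round in which the last correct player decides. Players may keep participating after deciding.

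Our lower bounds use validity only when $F=\emptyset$. To measure the strength of an adversary, we compare it with the richest players.

**Definition 3.3.** Let $\nu\ge2$ be the least integer with $s_1+\dots+s_\nu\ge\frac13$. For $1\le k\le\nu$, let $\mathcal F_k$ consist of the sets $F$ with $s(F)<\min\{\frac13,\ s_1+\dots+s_k\}$. Put
$$T_\Pi(k,\Delta)=\max_{F\in\mathcal F_k}T_\Pi(F,\Delta,0).$$

A *pair* $(k,\Delta)$ always has integer entries with $1\le k\le\nu$ and $\Delta\ge1$. With equal stakes, $\nu=\lceil n/3\rceil$, and $\mathcal F_k$ consists of the sets of at most $k-1$ players. We write $H_k=1+\frac12+\dots+\frac1k$.

**Observation 3.4.** Every set of at most $k-1$ players belongs to $\mathcal F_k$. Every set in $\mathcal F_k$ omits one of $P_1,\dots,P_k$.

## 4 A Timetable Framework for Consensus

A timetable records only whom the players wait for, and for how long.

**Definition 4.1.** A *timetable* is an infinite sequence $\sigma=((p_e,\tau_e))_{e\ge1}$ of *epochs*, each with a proposer $p_e$ and an integer timeout $\tau_e\ge1$. Epoch $e$ occupies the interval $[a_e,a_{e+1})$, where $a_e=\tau_1+\dots+\tau_{e-1}$.

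A timetable succeeds once it has waited for one correct player for $\Delta$ consecutive rounds after stabilisation.

**Definition 4.2.** The *waiting time* $W_\sigma(F,\Delta,G)$ is the least value of $u+\Delta$ over integers $u\ge G$ such that $[u,u+\Delta)$ lies inside an epoch whose proposer is not in $F$. It is infinite if there is no such $u$. We call $\sigma$ *live* if its waiting time is finite in every environment. We put $W_\sigma(k,\Delta)=\max_{F\in\mathcal F_k}W_\sigma(F,\Delta,0)$.

Directly from the definition,
$$\Delta\le W_\sigma(F,\Delta,G)\le W_\sigma(F,G+\Delta,0).\tag{1}$$

We will build timetables by giving each epoch a numerical *deadline* and sorting.

**Observation 4.3.** Suppose that, for every $y\ge0$, the epochs with deadline at most $y$ have total length at most $cy$. If the epochs are run in order of deadline, then each epoch with deadline at most $y$ ends by time $cy$.

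## 5 The Limits of Deterministic Consensus

Our first lemma shows that every protocol contains a timetable, whether or not it has proposers or timeouts.

**Lemma 5.1.** *For every consensus protocol $\Pi$ there is a live timetable $\sigma$ with $W_\sigma(F,\Delta,G)\le T_\Pi(F,\Delta,G)$ in every environment.*

*Proof.* A *configuration* consists of a round number, the states of all players at the end of that round, and the messages in transit. For a player $p$ and $0\le j\le n$, the *move* $(p,j)$ runs the next round with all players following $\Pi$. It delivers every message in transit except those from $p$ to $P_1,\dots,P_j$, which stay in transit.

We consider the configurations obtained by finitely many moves from round 0, with inputs in $\{0,1\}$. Let $V(C)$ be the set of values decided in $C$ or after finitely many further moves. Call $C$ *bivalent* if $|V(C)|\ge2$.

Any finite sequence of moves, followed by $(p,0)$ forever, is an execution in $(\emptyset,\Delta,0)$ for some $\Delta$. Termination therefore gives $V(C)\ne\emptyset$. Agreement shows that nobody has decided in a bivalent configuration.

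Call two configurations of the same round *adjacent* if, for some player $q$, they differ only in the state of $q$ and in messages to or from $q$. Apply $(q,n)$ forever to both. This gives two executions in $(\{q\},\Delta,0)$, for some $\Delta$, in which $q$ is never heard from again. The other players continue identically in both and must decide. Hence adjacent configurations $C,C'$ satisfy $V(C)\cap V(C')\ne\emptyset$. It follows that $V$ is constant along any chain of adjacent configurations that contains no bivalent one.

Changing the inputs one at a time from all 0 to all 1 gives a chain of adjacent initial configurations. By validity, $V$ differs at its ends, so some initial configuration is bivalent.

Now let $C$ be bivalent. Its successors under $(p,j-1)$ and $(p,j)$ are adjacent, with $q=P_j$. Its successor under $(p,0)$ does not depend on $p$. Thus all successors are connected by adjacency. Their sets $V$ have union $V(C)$, so one of them is bivalent.

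We obtain an infinite run $E$ in which nobody decides. Let $q_r$ be the player named by the move from round $r$ to round $r+1$. If $q_r=q$ for all large $r$, then $E$ is an execution in some $(\{q\},\Delta,0)$, contrary to termination. So $q_0,q_1,\dots$ splits into finite maximal constant blocks. Let these blocks be the epochs of $\sigma$.

Fix any environment $(F,\Delta,G)$ and put $W=W_\sigma(F,\Delta,G)$. Consider a message sent in $E$ in round $r$ by a player $p\notin F$. It is due in round $u+\Delta$, where $u=\max(r,G)$. If it has not arrived by then, we have $q_u=\dots=q_{u+\Delta-1}=p$, and so $W\le u+\Delta$. Thus every message from outside $F$ that is due before round $W$ arrives on time.

If $W$ were infinite, $E$ would be an execution in this environment, contrary to termination. So $\sigma$ is live. Now follow $E$ through round $W-1$, and deliver everything in transit in every later round. This is an execution in $(F,\Delta,G)$ in which nobody decides before round $W$. ∎

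**Remark 5.2.** In this last execution, the Byzantine players send exactly the prescribed messages, some of them late. The same transcript occurs with no Byzantine players and a larger $\Delta$. A slashing rule that never punishes correct players therefore cannot punish this attack.

The next two lemmas determine the possible waiting times up to a factor of 4.

**Lemma 5.3.** *For every timetable $\sigma$ and every $x\ge0$, at most $x$ pairs satisfy $W_\sigma(k,\Delta)\le x$.*

*Proof.* We may take $x$ to be an integer. For each player $p$, let $m_p$ be the greatest length of $[a_e,a_{e+1})\cap[0,x)$ among epochs with proposer $p$, or 0 if there are none. Epochs are disjoint, so $\sum_pm_p\le x$.

Put $X_\Delta=\{p:m_p\ge\Delta\}$. If $|X_\Delta|\le k-1$, then $X_\Delta\in\mathcal F_k$ by Observation 3.4, and corrupting $X_\Delta$ shows that $W_\sigma(k,\Delta)>x$. So $W_\sigma(k,\Delta)\le x$ implies $k\le|X_\Delta|$. The number of such pairs is at most $\sum_\Delta|X_\Delta|=\sum_pm_p\le x$. ∎

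**Lemma 5.4.** *Let $g(k,\Delta)>0$ be nondecreasing in both arguments. Suppose that, for every $x\ge0$, at most $x$ pairs satisfy $g(k,\Delta)\le x$. Then some live timetable has $W_\sigma(k,\Delta)\le4g(k,\Delta)$ for all pairs.*

*Proof.* For each $k\le\nu$ and $j\ge0$, create an epoch $(P_k,2^{j+1})$ with deadline $g(k,2^j)$. Run the epochs in order of deadline.

Given $y$, let $m_k$ be the number of $\Delta$ with $g(k,\Delta)\le y$. The epochs of $P_k$ with deadline at most $y$ are those with $2^j\le m_k$, and their total length is at most $4m_k$. Since $\sum_km_k\le y$, Observation 4.3 applies with $c=4$.

Let $F\in\mathcal F_k$ and $2^j\le\Delta<2^{j+1}$. Some $P_i$ with $i\le k$ is correct. The epoch $(P_i,2^{j+1})$ is longer than $\Delta$ and has deadline at most $g(k,\Delta)$, so it ends by time $4g(k,\Delta)$. Liveness follows from (1). ∎

Finally we consider increasing timeouts. Put $m=\lfloor\nu/2\rfloor$ and $b=\lceil\log_2\nu\rceil$. For a function $h$ on pairs, define
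$$\langle h\rangle=\frac{h(\nu,1)}{\nu}+\frac1b\sum_{j=1}^{b}\frac{h(1,2^j)}{2^j}.\tag{2}$$
Up to normalisation, this is the expectation of $h$ under a prior with two scenarios: a strong adversary on a fast network, and a weak adversary on a slower one.

**Lemma 5.5.** *If $\tau_1\le\tau_2\le\cdots$, then $\langle W_\sigma\rangle\ge m/(2b)$.*

*Proof.* Suppose that $\tau_m\ge\nu$. Corrupting the proposers of the first $\nu-1$ epochs gives $W_\sigma(\nu,1)\ge\tau_m+\dots+\tau_{\nu-1}\ge m\nu$, which suffices.

Otherwise $\tau_1,\dots,\tau_m$ are all less than $2^b$. Let $m_j$ of them lie in $[2^{j-1},2^j)$, so that $\sum_{j=1}^bm_j=m$. By monotonicity, these $m_j$ epochs precede every epoch of length at least $2^j$. Hence $W_\sigma(1,2^j)\ge m_j2^{j-1}$, and the second term of (2) is at least $m/(2b)$. ∎

## 6 Tendertable

Tendertable turns waiting times into decision times. Its players change epoch by the clock, so an epoch that is too short costs only its own length.

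### 6.1 Threat Model

The adversary knows the protocol and the timetable, sees all messages, coordinates the players in $F$, and schedules deliveries subject to Definition 3.1. All messages are signed. Signatures of correct players can be forwarded but not forged.

### 6.2 Protocol Outline

Epochs carry labels from a well-ordered set. A player is in one epoch at a time and enters epochs in increasing order. It stores all messages it receives. In a round in which it changes epoch, it first applies the rules of the old epoch.

A *certificate* for $(e,v)$ is a set of messages PREVOTE$(e,v)$ from a quorum. Each player keeps a *lock*, which is initially empty and is otherwise a certificate. A message STATUS$(e,\mathit{input},\mathit{lock})$ is *well formed* if its lock is empty or is a certificate from an epoch before $e$.

A set of well-formed status messages for $e$, one from each member of a quorum, is a *justification* for $(e,v)$ if $v$ is determined as follows.

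- If the set contains a nonempty lock, $v$ is the value of a lock with the highest epoch.
- Otherwise, $v$ is the input reported by the largest share, with ties broken by the order on values.

**Algorithm 1: Tendertable, for one player.**

1. On entering epoch $e$, broadcast STATUS$(e,\mathit{input},\mathit{lock})$.
2. While in $e$, when the selection rule of $e$ first returns a value $v$, broadcast PREVOTE$(e,v)$.
3. While in $e$, on first holding a certificate for some $(e,v)$, make it the lock and broadcast PRECOMMIT$(e,v)$.
4. At any time, on first holding PRECOMMIT$(e,v)$ from a quorum for some $(e,v)$, decide $v$.

We use two selection rules. Both return only values that have a justification in the current epoch.

#### 6.2.1 Single-Proposer Epochs

While in $e$, the proposer broadcasts one proposal: the first value for which it can assemble a justification, together with that justification. The selection rule returns the first justified proposal received from the proposer.

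For a timetable $\sigma$, the protocol $\Pi_\sigma$ uses proposer $p_e$ in epoch $e$. Each player enters epoch $e$ exactly $4a_e$ rounds after it starts.

#### 6.2.2 Committee Epochs

These are needed only for Theorem 7.9. A committee epoch has an integer *weight* $w\ge1$, a committee of $w+2$ *members*, and an integer *step* $\ell\ge1$. All players enter it in the same round $\theta_0$. With $\theta_j=\theta_0+j\ell$, it ends in round $\theta_{w+3}$.

An *endorsement* of $v$ is a member's signature on (ENDORSE, $e,v$), accompanied by a justification for $(e,v)$. Endorsements are counted by distinct signers. In round $\theta_j$, for $1\le j\le w+2$:

- **Endorse.** Each member endorses every value that it has not yet endorsed and for which it holds a justification and at least $j-1$ endorsements. It broadcasts these endorsements along with its own.
- **Accept.** Each player, member or not, accepts every value for which it holds at least $j$ endorsements, and broadcasts them.

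In round $\theta_{w+2}$, the selection rule then returns the least accepted value, if there is one.

## 7 Proving Tendertable Near-Optimal

Safety does not depend on timing or on which selection rule is used.

**Lemma 7.1.** *Algorithm 1 satisfies agreement and validity.*

*Proof.* Any two quorums share a correct player, and a correct player prevotes at most once per epoch. So each epoch has certificates for at most one value. Every value decided by a correct player has a certificate.

Suppose that a quorum $Q$ precommits $(e,v)$. Assume that some later epoch has a certificate for another value, and let $e'$ be the least such epoch. A correct player prevoted that value, so it has a justification in $e'$. This justification includes the status of a correct member of $Q$, who locked in $e$ before entering $e'$. Its highest lock is therefore from an epoch in $[e,e')$, and so has value $v$. This is a contradiction, and agreement follows.

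Now suppose that all correct players have input $v$, and take the least epoch with a certificate for another value. The justification of that value contains no lock, since all earlier certificates are for $v$. But the correct members of its quorum hold more than $\frac13$ of the stake, and its Byzantine members hold less than $\frac13$. The justification therefore yields $v$, a contradiction. ∎

**Lemma 7.2.** *Let $e$ be a single-proposer epoch with a correct proposer. Suppose that all correct players enter $e$ by round $r$ and do not leave before round $r+3\delta$. Suppose also that each message between correct players sent in a round $r'\le r+3\delta$ arrives by round $\max(r',r)+\delta$. Then all correct players decide by round $r+4\delta$.*

*Proof.* The correct players form a quorum. So the proposer holds a justification and proposes a value $v$ by round $r+\delta$. All correct players prevote $v$ by round $r+2\delta$ and precommit it by round $r+3\delta$. These precommits arrive by round $r+4\delta$. ∎

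**Lemma 7.3.** *If $\sigma$ is live, then $\Pi_\sigma$ is a consensus protocol and*
$$T_{\Pi_\sigma}(F,\Delta,G)\le4W_\sigma(F,\Delta,G)+\Delta.$$
*This holds even if the correct players start in different rounds of $[0,\Delta]$, with earlier messages buffered.*

*Proof.* Write $W_\sigma(F,\Delta,G)=u+\Delta$, where $u\ge G$, $[u,u+\Delta)\subseteq[a_e,a_{e+1})$ and $p_e\notin F$. Put $r=4u+\Delta\ge G$. Every correct player enters $e$ by round $4a_e+\Delta\le r$, and leaves no earlier than round $4a_{e+1}\ge r+3\Delta$. By Lemma 7.2, all decide by round $r+4\Delta=4(u+\Delta)+\Delta$. Lemma 7.1 gives agreement and validity. ∎

The allowance for different starting rounds makes this bound usable in a blockchain. If players forward the precommits on which they decide, then after stabilisation they begin each new height within $\Delta$ rounds of one another.

We can now prove the first two main theorems.

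**Theorem 7.4.** *For every consensus protocol $\Pi$ there is a timetable $\sigma$ such that $\Pi_\sigma$ is a consensus protocol and $T_{\Pi_\sigma}(F,\Delta,G)\le5\,T_\Pi(F,\Delta,G)$ in every environment $(F,\Delta,G)$.*

*Proof.* Take $\sigma$ from Lemma 5.1. By Lemma 7.3 and (1), $T_{\Pi_\sigma}\le4W_\sigma+\Delta\le5W_\sigma\le5T_\Pi$. ∎

**Theorem 7.5 (Area law).** *For every consensus protocol $\Pi$ and every $x\ge0$, at most $x$ pairs $(k,\Delta)$ satisfy $T_\Pi(k,\Delta)\le x$. Conversely, if a positive function $g(k,\Delta)$ is nondecreasing in both arguments and has this counting property, then some consensus protocol has $T_\Pi\le17g$.*

*Proof.* The first claim follows from Lemmas 5.1 and 5.3. For the second, Lemmas 5.4 and 7.3 give latency at most $16g(k,\Delta)+\Delta$. By monotonicity, at least $k\Delta$ pairs have $g$-value at most $g(k,\Delta)$. Hence $g(k,\Delta)\ge k\Delta\ge\Delta$. ∎

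For guarantees that are linear in $\Delta$, the area law takes the form of Kraft's inequality.

**Corollary 7.6.** *If $T_\Pi(k,\Delta)\le c_k\Delta$ for all $k\le\nu$ and all sufficiently large $\Delta$, then*
$$\sum_{k=1}^{\nu}\frac1{c_k}\le1.$$
*Conversely, if $0<c_1\le\dots\le c_\nu$ satisfy this inequality, some consensus protocol has $T_\Pi(k,\Delta)\le17c_k\Delta$ for all pairs. In particular,*
$$H_\nu\ \le\ \inf_\Pi\sup_{k,\Delta}\frac{T_\Pi(k,\Delta)}{k\Delta}\ \le\ 17H_\nu.$$

*Proof.* Under the first hypothesis, at least $\sum_kx/c_k-O(1)$ pairs have latency at most $x$. Apply Theorem 7.5 and let $x\to\infty$. Conversely, $g(k,\Delta)=c_k\Delta$ is at most $x$ on $\sum_k\lfloor x/c_k\rfloor\le x$ pairs. For the last claim, take $c_k$ proportional to $k$. ∎

For $c_k=kH_\nu$, the timetable of Lemma 5.4 has a simple description. For $y=1,2,3,\dots$, and for each power $2^j$ dividing $y$ in increasing order, run the epoch $(P_{y/2^j},2^{j+1})$, skipping it if $y/2^j>\nu$. For large $\nu$, the timeouts begin as twice
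$$1,1,2,1,1,2,4,1,1,2,1,1,2,4,8,\dots,$$
which is the sequence of [18].

The fourth row of Table 1 comes from $c_k=3\min\{\nu,\ kH_\nu,\ 2kH_k^2\}$. The reciprocals of each of the three terms sum to at most 1. For the third term, use $1/(kH_k^2)\le1/H_{k-1}-1/H_k$ for $k\ge2$.

We now return to Tenderstake.

**Corollary 7.7.** *Let $T_{\rm TS}$ be the latency of one height of Tenderstake, with any fixed proposer sequence and any positive nondecreasing timeout function common to the correct players. Then*
$$\sup_{k,\Delta}\frac{T_{\rm TS}(k,\Delta)}{k\Delta}\ge\frac{\lfloor\nu/2\rfloor}{4\lceil\log_2\nu\rceil}.$$
*Moreover, there is a consensus protocol $\Pi$, independent of these choices, with*
$$\langle T_{\rm TS}\rangle\ge\frac{\lfloor\nu/2\rfloor}{136\lceil\log_2\nu\rceil}\,\langle T_\Pi\rangle.$$

*Proof.* Let $\sigma$ list the proposers and timeouts. Keep the Byzantine players silent, and let every message, including a player's message to itself, take exactly $\Delta$ rounds. All correct players then receive the same messages in the same rounds.

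In Tenderstake, a non-proposer prevotes nil if its timeout expires before a proposal arrives. A decision needs a quorum of prevotes for a value, and the first players to leave an epoch need a quorum of precommits. Suppose that the correct players enter epoch $e$ together, and that $p_e\in F$ or $\tau_e<\Delta$. Then all correct non-proposers prevote nil after $\tau_e$ rounds, so no value gains a quorum. All correct players precommit nil together and enter the next epoch together, at least $\tau_e$ rounds after entering $e$.

The first epoch with $p_e\notin F$ and $\tau_e\ge\Delta$ therefore starts no earlier than round $a_e$, and needs at least $\Delta$ rounds. Thus $T_{\rm TS}(k,\Delta)\ge W_\sigma(k,\Delta)$, and Lemma 5.5 gives $\langle T_{\rm TS}\rangle\ge m/(2b)$. The first claim follows because $\langle k\Delta\rangle=2$.

For the second, apply Corollary 7.6 with $c_1=2$ and $c_k=2\nu$ for $k\ge2$. This gives $\langle T_\Pi\rangle\le34+34=68$. ∎

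We next remove the factor 17 for equal stakes. A single-proposer epoch spends several message delays to get past one Byzantine player. A committee epoch spends $w+3$ steps, and the adversary needs $w$ players to spoil it.

**Lemma 7.8.** *Let $G=0$. If a committee epoch has step $\ell\ge\Delta$ and at most $w-1$ Byzantine members, then all correct players decide within $\Delta$ rounds of its end.*

*Proof.* At least three members are correct. Let $Y$ be the set of values endorsed by correct members. Each correct member holds a justification by round $\theta_1$, so $Y\ne\emptyset$. We show that every correct player accepts exactly $Y$.

Let $v\in Y$, and let $\theta_j$ be the first round in which a correct member endorses it. That member held at least $j-1$ endorsements, all Byzantine, so $j\le w$. It broadcast at least $j$ endorsements. Hence every correct member endorses $v$ by round $\theta_{j+1}$. In round $\theta_{j+2}$, where $j+2\le w+2$, every correct player holds at least $j-1$ Byzantine endorsements and three correct ones. It therefore accepts $v$.

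Conversely, suppose that a correct player accepts $v$ in round $\theta_j$. If one of the endorsements it holds is from a correct member, then $v\in Y$. Otherwise $j\le w-1$. Its broadcast then gives every correct member $j$ endorsements by round $\theta_{j+1}$, and again $v\in Y$.

Thus all correct players prevote $\min Y$ in round $\theta_{w+2}$. They precommit by round $\theta_{w+3}$ and decide within $\Delta$ further rounds. ∎

**Theorem 7.9.** *For $n$ players with equal stakes and a common start,*
$$\inf_\Pi\ \sup_{k,\Delta}\ \frac{T_\Pi(k,\Delta)}{k\Delta}=\ln n+O(1).$$

*Proof.* Corollary 7.6 gives the lower bound $H_\nu\ge\ln n-\ln3$. It also gives the upper bound for $n<36$. Assume that $n\ge36$, and put $L=\lfloor\log_2(n/36)\rfloor$.

For each pair $(k,\Delta)$, we want epochs with disjoint committees, total weight at least $k$, steps at least $\Delta$ and deadlines at most $k\Delta$. We draw epochs as cells in a plane whose coordinates are the reciprocal of the step and the deadline, and let weight correspond to area. The relevant rectangle has sides $1/\Delta$ and $k\Delta$, so its area is exactly $k$.

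*The epochs.* For integers $i\ge0$ and $0\le d\le L$, define the box
$$B_{i,d}=(2^{-i-1},2^{-i}]\times[2^{i+d},2^{i+d+1}),$$
which has area $2^{d-1}$. Divide it into an $M_d\times M_d$ grid of congruent cells, where $M_d=2^{\lfloor d/3\rfloor}$. Each cell has area $A_d=2^{d-1}/M_d^2$. Both $M_d$ and $A_d$ are at least $2^{d/3-1}$.

A cell with lower left corner $(u_0,z_0)$ gives a committee epoch with
$$\text{weight }\lceil A_d\rceil+2,\qquad\text{step }\lfloor1/u_0\rfloor,\qquad\text{deadline }z_0.$$
For each $i\ge0$, we add a *reserve* epoch with weight $\nu$, step $2^{i+1}$, deadline $2^{L+i}$ and any committee of $\nu+2\le n$ players. The protocol runs all these epochs back to back, in order of deadline.

*The committees.* Disjoint committees for the cells of one box need at most $M_d^2(A_d+5)\le6\cdot2^d$ players. For each $d$, set aside $L-d+2$ groups of $6\cdot2^d$ players. All groups, over all $d$, can be disjoint, because
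$$\sum_{d=0}^{L}6\cdot2^d(L-d+2)\le36\cdot2^L\le n.$$
The cells of $B_{i,d}$ take disjoint committees from group number $i\bmod(L-d+2)$ for that $d$.

*Total length.* Fix $y$ and $d$. The epoch of a cell has length at most $(A_d+6)/u_0$. Every point $(u,z)$ of the cell satisfies $u\le(1+1/M_d)u_0$ and $z\le(1+1/M_d)z_0$. So the length is at most
$$\Big(1+\frac6{A_d}\Big)\Big(1+\frac1{M_d}\Big)\iint_{\text{cell}}\frac{du\,dz}{u}.$$
Cells with deadline at most $y$ lie below height $(1+1/M_d)y$. A horizontal line meets at most one box with this $d$, and $\int du/u=\ln2$ across that box. These cells therefore contribute total length at most
$$\Big(1+\frac6{A_d}\Big)\Big(1+\frac1{M_d}\Big)^2y\ln2=\big(1+O(2^{-d/3})\big)\,y\ln2.$$
Summing over $d$ gives $(L\ln2+O(1))y$. The reserve epochs with deadline at most $y$ contribute at most $4(\nu+3)y/2^L$, which is $O(y)$ since $2^L>n/72$. So Observation 4.3 applies with $c=\ln n+O(1)$.

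It remains to find, whenever $|F|\le k-1$, an epoch with deadline at most $k\Delta$ that satisfies Lemma 7.8. If $k>2^L$, the reserve epoch with $i=\lfloor\log_2\Delta\rfloor$ does so. Assume that $k\le2^L$, and let $S$ be the set of cells with $u_0\le1/\Delta$ and $z_0\le k\Delta$. Their epochs have step at least $\Delta$ and deadline at most $k\Delta$.

*The committees of $S$ are disjoint.* If $B_{i,d}$ contains a cell of $S$, then $2^{-i-1}\le1/\Delta$ and $2^{i+d}\le2^L\Delta$. Hence
$$\log_2\Delta-1\le i\le\log_2\Delta+L-d.$$
This range contains at most $L-d+2$ consecutive integers, so different boxes that contribute to $S$ use different groups.

*The total weight of $S$ is at least $k$.* The rectangle $R=(0,1/\Delta]\times[0,k\Delta]$ has area $k$, and its part with $uz\le1$ has area $1+\ln k$.

Take $(u,z)\in R$ with $uz>1$. Choose $i\ge0$ with $2^{-i-1}<u\le2^{-i}$, and the integer $d$ with $2^{i+d}\le z<2^{i+d+1}$. Then $2^{d-1}<uz<2^{d+1}$. Since $1<uz\le2^L$, we get $0\le d\le L$. So the point lies in a cell, and that cell belongs to $S$. The cells of $S$ thus have total area at least $k-1-\ln k$.

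Moreover, $S$ contains the one-cell boxes $B_{i,0}$ with $0\le i-\lfloor\log_2\Delta\rfloor\le\lfloor\log_2k\rfloor$. Hence $2|S|\ge2(\lfloor\log_2k\rfloor+1)\ge1+\ln k$. Each cell's weight exceeds its area by at least 2, so the total weight is at least $k$.

Since $|F|\le k-1$ and the committees are disjoint, some epoch of $S$ has fewer Byzantine members than its weight. In both cases, Lemma 7.8 gives
$$T_\Pi(k,\Delta)\le ck\Delta+\Delta=(\ln n+O(1))\,k\Delta.$$
Termination for $G>0$ follows by replacing $\Delta$ with $G+\Delta$. Lemma 7.1 gives agreement and validity. ∎

Our last result shows that the logarithm is caused by late messages. Say that the players of $F$ commit only *omission faults* if they follow the protocol, and each message to or from them either arrives within $\Delta$ rounds or is lost.

**Theorem 7.10.** *Suppose that $G=0$ and that the $f$ players of $F$ commit only omission faults. Then a deterministic protocol that knows neither $f$ nor $\Delta$ achieves agreement and validity, and decides by round $12(f+3)\Delta$.*

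*Proof.* Each player keeps a *level*, initially 0. It sends a message to everyone in every round, and all messages carry the sender's round and current level. On receiving a message of level $j'$ that took $\delta$ rounds, a player raises its level to $\max(j',\lceil\log_2\delta\rceil)$ if that is larger. Levels never exceed $J=\lceil\log_2\Delta\rceil$.

Run Algorithm 1 with single-proposer epochs. In round $r$, a player of level $j$ is in epoch $(j,i)$, where $i=\lfloor r/(3\cdot2^j)\rfloor$. The proposer is $P_{1+(i\bmod n)}$. Labels are ordered lexicographically, so Lemma 7.1 applies.

Fix an execution. Let $\lambda(r)$ be the least $j\ge0$ such that all correct levels are at most $j$ at the end of round $r$, and every message between correct players sent by round $r$ takes at most $2^j$ rounds. Then $\lambda$ is nondecreasing and at most $J$.

Suppose that $\lambda=j$ throughout $[r,\ r+(3f+9)2^j]$. By minimality of $\lambda(r)$, some correct player has level $j$ by round $r+2^j$. All correct players then have level $j$ by round $r+2\cdot2^j$. The next $f+1$ complete epochs of level $j$ end by round $r+(3f+8)2^j$, and one of them has a correct proposer. By Lemma 7.2 with $\delta=2^j$, all correct players decide by round $r+(3f+9)2^j$.

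Before the last decision, $\lambda$ therefore takes each value $j$ in at most $(3f+9)2^j$ rounds. The sum over $j\le J$ is less than $(3f+9)2^{J+1}\le12(f+3)\Delta$. ∎

## 8 Conclusion

For deterministic consensus on one value, choosing a protocol amounts to choosing a timetable, up to a factor of 5 in latency. When delays are bounded from the start, the area law describes the available guarantees. With equal stakes, knowing neither the delay nor the number of Byzantine players costs a factor of $\ln n+O(1)$. Tenderstake with common increasing timeouts pays $\Omega(n/\log n)$, so in large systems its players have a shared reason to prefer timeouts that also decrease.

Two questions remain open. We treat each height separately, as Tenderstake does when it resets its epochs, and a protocol that learns across heights may spread the cost over many blocks. We also do not know whether Tendertable can be given rewards that make it strongly incentive compatible in the sense of [19]. By Remark 5.2, such rewards could not rely on slashing to deter lateness.
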